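# A short proof of the relations between twelve monotonicity conditions for equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bigi and Passacantando determined all the implications between twelve monotonicity conditions for continuously differentiable equilibrium bifunctions that are convex in the second variable. This paper obtains the seven implications of their main theorem simultaneously, from one chain of inequalities and one application of the mean value theorem. Continuity of the derivatives is not needed. The proof that no other implication holds between two of the conditions is shortened as well: six counterexamples, checked through the same formulas, replace the original nine, and six is the least possible number.

**Keywords:** equilibrium problems; monotone bifunctions; mean value theorem; variational inequalities.

**AMS Subject Classification:** 90C33; 47H05.

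## 1. Introduction

Optimization problems, variational inequalities and noncooperative games are all instances of the *equilibrium problem*

$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge 0 \text{ for all } y\in C \tag{EP}$$

(see [2, 6]). Throughout the paper $C\subseteq\mathbb R^n$ is nonempty and convex, $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is differentiable, and

$$f(x,x)=0\quad\text{and}\quad f(x,\cdot)\text{ is convex on } C,\qquad \forall x\in C.$$

Convergence results for (EP) usually require some monotonicity of $f$, and the kind required depends on the algorithm. Bigi and Passacantando [3] compared twelve such conditions for continuously differentiable $f$. Their main result [3, Theorem 3.1] consists of seven implications, one of which goes back to Bigi, Castellani and Pappalardo [1, Theorem 3.1]. Nine examples then exclude any further implication. Parametric versions of convexity and monotonicity were later studied in [5].

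The proof in [3], which is the only proof of the whole theorem known to the present author, gives four separate arguments and treats the three remaining cases by analogy. The proof below compares the *expressions* that define the conditions, before any monotonicity is assumed. Three of them are ordered pointwise, and the fourth is a value of the smallest one. All seven implications are read off from this comparison.

The ingredients, namely the gradient inequality and an auxiliary function, already occur in [1, 3]. The gain is that less has to be done with them. The argument of [3] through sums of monotone mappings disappears, no integration is needed, and the plain, strict and strong cases are not treated separately.

Section 2 recalls the conditions. Section 3 contains the proof and the counterexamples. Section 4 specializes the comparison to variational inequalities and linear problems, and gives a negative answer to a question raised in [3, Section 4.1].

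## 2. Monotonicity conditions

Let $\nabla_x f$ and $\nabla_y f$ denote the gradients of $f$ with respect to its first and second argument. For $x,y,u\in C$ set

$$
\begin{aligned}
M(x,y)&=-f(x,y)-f(y,x),\\
N(x,y)&=\langle \nabla_x f(x,y)+\nabla_y f(x,y),\,y-x\rangle,\\
K(x,y)&=f(x,y)+\langle \nabla_x f(x,y),\,y-x\rangle,\\
D_u(x,y)&=\langle \nabla_x f(u,y)-\nabla_x f(u,x),\,y-x\rangle .
\end{aligned}
$$

Ten of the twelve conditions of [3] are nonnegative lower bounds on these expressions.

**Definition 2.1** On the set $C$, the bifunction $f$ is

- *monotone* if $M(x,y)\ge0$ for all $x,y\in C$;
- *$\nabla$-monotone* if $N(x,y)\ge0$ for all $x,y\in C$;
- *c-monotone* if $K(x,y)\ge0$ for all $x,y\in C$;
- *$\nabla_{xy}$-monotone* if $D_u(x,y)\ge0$ for all $x,y,u\in C$.

Each of these conditions except c-monotonicity has two variants. The *strict* one requires "$>0$" whenever $x\neq y$. The *strong* one requires "$\ge\tau\|y-x\|^2$" for some modulus $\tau>0$ independent of the points.

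The conditions on $N$ and $K$ are used by descent methods for gap functions [1, 7], and those on $D$ by descent methods for D-gap functions [4, 8]. The last two conditions relax monotonicity and appear, for instance, in proximal point methods (see [2, 3]).

**Definition 2.2** On the set $C$, the bifunction $f$ is *pseudomonotone* if $f(y,x)\le0$ for all $x,y\in C$ with $f(x,y)\ge0$. It is *weakly monotone* if there is $\tau>0$ such that $M(x,y)\ge-\tau\|y-x\|^2$ for all $x,y\in C$.

By definition, each strong condition implies the strict one, each strict condition implies the plain one, and monotonicity implies both conditions of Definition 2.2. These will be called the *trivial* implications.

## 3. Relations between the conditions

Statements a)–g) below are those of [3, Theorem 3.1].

**Theorem 3.1** *Let $C$ be convex and $f$ differentiable, with $f(x,x)=0$ and $f(x,\cdot)$ convex on $C$ for all $x\in C$. Then for any $x,y\in C$ there is a point $z$ of the segment $[x,y]$ such that*

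$$D_x(x,y)\le K(x,y)\le N(x,y)\qquad\text{and}\qquad M(x,y)=D_z(x,y). \tag{1}$$

*Consequently, the following implications hold for $f$ on $C$:*

- *a) strongly $\nabla_{xy}$-monotone $\Rightarrow$ strongly $\nabla$-monotone, with the same modulus;*
- *b) strongly $\nabla_{xy}$-monotone $\Rightarrow$ strongly monotone, with the same modulus;*
- *c) strictly $\nabla_{xy}$-monotone $\Rightarrow$ strictly $\nabla$-monotone;*
- *d) strictly $\nabla_{xy}$-monotone $\Rightarrow$ strictly monotone;*
- *e) $\nabla_{xy}$-monotone $\Rightarrow$ c-monotone;*
- *f) $\nabla_{xy}$-monotone $\Rightarrow$ monotone;*
- *g) c-monotone $\Rightarrow$ $\nabla$-monotone.*

*Proof.* With $d=y-x$,

$$-\langle\nabla_x f(x,x),d\rangle=\langle\nabla_y f(x,x),d\rangle\le f(x,y)\le\langle\nabla_y f(x,y),d\rangle. \tag{2}$$

The equality comes from differentiating $f(x+td,x+td)=0$, $t\in[0,1]$, at $t=0$. The inequalities say that the increment $f(x,y)-f(x,x)$ of the convex function $f(x,\cdot)$ lies between its derivatives along $d$ at the two endpoints. Adding $\langle\nabla_x f(x,y),d\rangle$ throughout (2) gives the inequalities in (1).

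The mean value theorem for $g=f(\cdot,y)-f(\cdot,x)$ provides $z\in[x,y]$ such that

$$M(x,y)=g(y)-g(x)=\langle\nabla g(z),d\rangle=D_z(x,y).$$

By (1), any lower bound on $D_u(x,y)$ valid for all $u\in C$, strict or not, passes to $K(x,y)$, $N(x,y)$ and $M(x,y)$. This gives a)–f), while $K\le N$ gives g). ∎

*Remark 3.2* The two inequalities in (2) are those used in [3] for e) and g), and $g$ is, up to sign and parametrization, the function whose derivative is integrated there for b). The proof in [3] invokes the identity $\nabla_xf(x,x)+\nabla_yf(x,x)=0$. This may fail if $C$ has empty interior, as for $C=\mathbb R\times\{0\}$ and $f(x,y)=x_2$. Only its component along $y-x$ is needed, there as here, and that is the equality in (2).

The counterexamples can also be handled together. Let $n=1$ and $f(x,y)=(y-x)h(x,y)$ with $h$ smooth. Then $\nabla_xf=(y-x)h_x-h$ and $\nabla_yf=(y-x)h_y+h$, where $h_x$ and $h_y$ are the partial derivatives of $h$. Hence, for $x\ne y$,

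$$\frac{M}{(y-x)^2}=\frac{h(y,x)-h(x,y)}{y-x},\qquad \frac{K}{(y-x)^2}=h_x,\qquad \frac{N}{(y-x)^2}=h_x+h_y. \tag{3}$$

If $h$ depends only on its first argument, then also $D_u(x,y)=h'(u)(y-x)^2$.

*Example 3.3* Table 1 lists six choices of $C$ and $h$, with the values given by (3).

**Table 1.** Six bifunctions $f_i(x,y)=(y-x)h(x,y)$ on $C\times C$.

| | $C$ | $h(x,y)$ | $M/(y-x)^2$ | $K/(y-x)^2$ | $N/(y-x)^2$ |
|---|---|---|---|---|---|
| $f_1$ | $\mathbb R$ | $0$ | $0$ | $0$ | $0$ |
| $f_2$ | $\mathbb R$ | $e^x$ | $(e^y-e^x)/(y-x)$ | $e^x$ | $e^x$ |
| $f_3$ | $\mathbb R$ | $x+x^2(x+y)$ | $1+(x+y)^2$ | $1+3x^2+2xy$ | $1+4x^2+2xy$ |
| $f_4$ | $\mathbb R$ | $2y-x$ | $-3$ | $-1$ | $1$ |
| $f_5$ | $\mathbb R$ | $y$ | $-1$ | $0$ | $1$ |
| $f_6$ | $[1,+\infty)$ | $y(x+y)$ | $-(x+y)$ | $y$ | $x+3y$ |

Extend the last one to $\mathbb R\times\mathbb R$ by $f_6(x,y)=|y|^3-x^2y$. All six are twice continuously differentiable. They are convex in $y$ on the whole line, since their second derivatives in $y$ are $0$, $0$, $2x^2$, $4$, $2$ and $6|y|$.

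Table 2 records the strongest form of each condition that they satisfy. Its entries follow from Table 1 and these observations.

- For $f_1$ one has $D_u=0$, and for $f_2$ one has $D_u/(y-x)^2=e^u$. All the quotients for $f_2$ are positive with infimum $0$.
- For $f_3$ both $K$ and $N$ are negative at $(1,-3)$.
- Neither $f_4$ nor $f_5$ is pseudomonotone, since $f_4(2,1)=0<f_4(1,2)$ and $f_5(1,0)=0<f_5(0,1)$.
- On $C\times C$ the bifunction $f_6$ has the sign of $y-x$, so it is pseudomonotone. It is not weakly monotone because $-(x+y)$ is unbounded below.
- None of $f_3,\dots,f_6$ is $\nabla_{xy}$-monotone, by Theorem 3.1 e) and f).

**Table 2.** Conditions satisfied by the six bifunctions.

| | monotone | pseudomonotone | weakly monotone | $\nabla$-monotone | c-monotone | $\nabla_{xy}$-monotone |
|---|---|---|---|---|---|---|
| $f_1$ | plain | yes | yes | plain | yes | plain |
| $f_2$ | strict | yes | yes | strict | yes | strict |
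| $f_3$ | strong | yes | yes | no | no | no |
| $f_4$ | no | no | yes | strong | no | no |
| $f_5$ | no | no | yes | strong | yes | no |
| $f_6$ | no | yes | no | strong | yes | no |

The bifunctions $f_2$ and $f_4$ are Examples 3.10 and 3.9 of [3], while $f_1$, $f_3$ and $f_5$ are simplified versions of its Examples 3.4, 3.2 and 3.6. The single bifunction $f_6$ replaces its three examples that violate weak monotonicity (3.5, 3.7 and 3.8).

**Theorem 3.4** *Under the assumptions of Theorem 3.1, one of the twelve conditions implies another if and only if this follows by transitivity from a)–g) and the trivial implications. Every other implication between two conditions is refuted by one of $f_1,\dots,f_6$, and no five examples refute them all.*

*Proof.* Strong $\nabla_{xy}$-monotonicity implies all the other conditions. For each remaining condition, Table 2 shows that the properties shared by the bifunctions listed below are exactly that condition and its consequences through a)–g) and the trivial implications.

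| condition | plain | strict | strong |
|---|---|---|---|
| $\nabla_{xy}$-monotone | $f_1$ | $f_2$ | none needed |
| monotone | $f_1,f_3$ | $f_2,f_3$ | $f_3$ |
| $\nabla$-monotone | $f_1,f_4,f_6$ | $f_2,f_4,f_6$ | $f_4,f_6$ |
| c-monotone | $f_1,f_5,f_6$ | – | – |
| pseudomonotone | $f_3,f_6$ | – | – |
| weakly monotone | $f_3,f_5$ | – | – |

It remains to show that six examples are necessary. A family that refutes all the false implications contains members which are

1. strongly monotone but not $\nabla$-monotone;
2. $\nabla_{xy}$-monotone but not strictly $\nabla$-monotone;
3. strictly $\nabla_{xy}$-monotone but not strongly $\nabla$-monotone;
4. strongly $\nabla$-monotone but not c-monotone.

By Theorem 3.1 these satisfy exactly zero, one, two and three of the forms of $\nabla$-monotonicity, so they are distinct. Moreover, the first three are monotone.

The family also contains a member $\alpha$ which is pseudomonotone but not weakly monotone, and a member $\beta$ which is weakly monotone but not pseudomonotone. They are distinct and not monotone. If neither is the fourth member above, there are six members.

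Otherwise one of $\alpha,\beta$ is not c-monotone. If it is $\alpha$, choose a member $\gamma$ which is c-monotone but not weakly monotone. If it is $\beta$, choose $\gamma$ c-monotone but not pseudomonotone. In both cases $\alpha,\beta,\gamma$ are distinct and not monotone, so together with the three monotone members there are again six. ∎

## 4. Particular cases

### 4.1 Variational inequalities

Let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ differentiable. Since $f(x,\cdot)$ is affine, both inequalities in (2) are equalities, and

$$D_x(x,y)=K(x,y)=N(x,y)=\langle y-x,\nabla F(x)(y-x)\rangle .$$

For $F(x)=\tau x$ all four expressions of Section 2 equal $\tau\|y-x\|^2$. Thus the moduli in Theorem 3.1 a) and b) cannot be improved.

A general problem (EP) is in turn equivalent to the variational inequality with operator $G(x)=\nabla_yf(x,x)$. For twice continuously differentiable $f$, [3, Theorem 4.3] states that plain or strong $\nabla$-monotonicity of $f$ gives the same form of monotonicity of $G$. The strict case is left open there: does strict $\nabla$-monotonicity imply $\langle G(y)-G(x),y-x\rangle>0$ for distinct $x,y\in C$? It does not.

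*Example 4.1* Take $C=[0,1]$ and

$$f(x,y)=(y-x)^2+x(y-x)^3+(y-x)^4 .$$

With $d=y-x$, the second derivative of $f(x,\cdot)$ is $2+6xd+12d^2$. Its discriminant $36x^2-96$ is negative for $x\in C$, so $f(x,\cdot)$ is convex on $\mathbb R$. By (3), $N(x,y)=(y-x)^4$, so $f$ is strictly $\nabla$-monotone. However, $G$ vanishes identically.

### 4.2 Linear equilibrium problems

Let $f(x,y)=\langle Px+Qy+r,y-x\rangle$, where $P,Q\in\mathbb R^{n\times n}$, $r\in\mathbb R^n$ and $Q$ is positive semidefinite. With $d=y-x$, the relations (1) become

$$M=D_u=\langle d,(P-Q)d\rangle\ \le\ K=\langle d,Pd\rangle\ \le\ N=\langle d,(P+Q)d\rangle .$$

These are the quadratic forms computed in [3, Section 4.2]. Theorem 3.1 is therefore the nonlinear counterpart of the ordering of the quadratic forms of $P-Q$, $P$ and $P+Q$.

## 5. Conclusions

For differentiable bifunctions that vanish on the diagonal and are convex in the second variable, all the nontrivial implications between two of the twelve conditions follow from the pointwise relations (1). Convexity gives the two inequalities, and the mean value theorem gives the equality. Six one-dimensional examples show that there are no other such implications, and fewer examples cannot do so.
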